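\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[parfill]{parskip}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\Fr}{\mathrm{Fr}}
\newcommand{\ep}{\varepsilon}
\newcommand{\tX}{\tilde X}
\newcommand{\tx}{\tilde x}
\newcommand{\hw}{\hat w}
\newcommand{\bw}{\bar w}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\oP}{o_{\mathbb{P}}}
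\DeclareMathOperator{\diag}{diag}

\title{On the Limits of Weak-to-Strong Generalization:\\ What a Weak Teacher Reveals About a Hard Skill}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One proposed mechanism of weak-to-strong generalization is that a student learns an easy feature from its teacher and supplies a hard feature from its own pre-training. To profit from that feature, however, the student must find out that the task uses it, and how. In this paper, we determine how much of this information the teacher's labels carry in the multi-index model of Moniri and Hassani, where the teacher is a two-layer network after one gradient step of size $\eta$. For $m$ noiseless teacher labels in dimension $d$, the answer is governed by $\rho=\eta^2\min\{1,m/d^2\}$. First, we construct a task on which a student that knows both target directions exactly can reduce its error on the hard component only if $\rho\gtrsim1$. In the regime where the mechanism was proposed, $\rho=O(1/d)$. Second, we prove that a student with $K$ candidate hard skills needs $\rho\gtrsim\log K$. Both bounds hold for every learning algorithm. Third, we give a polynomial-time student that matches them for links of information exponent two and activations such as GELU and softplus. The bounds agree up to constants, except for $m$ between order $d^2/\log d$ and $d^2$, where they differ by at most a logarithmic factor.
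\end{abstract}

\section{Introduction}
A strong model that is fine-tuned on the labels of a weaker model can end up more accurate than its supervisor \citep{burns}. This is known as weak-to-strong generalization. A common explanation is that the student already has the required skills, so the teacher only has to elicit them. The explanation matters for superalignment, where one hopes to elicit skills that the supervisor lacks.

Moniri and Hassani \citep[Section 3]{mh} gave a model of this situation. The target is the sum of an easy and a hard single-index component. The teacher takes one gradient step, which picks up only the easy direction. The student is initialized with a spike in the hard direction, and after one step on the teacher's labels its weights are aligned with both directions.

That result is about alignment, and it leaves open whether the hard feature lowers the student's test error. A student that knows a direction must still learn how the target depends on it. A student that was pre-trained on many tasks must also decide which of its directions is relevant. Its only evidence comes from a teacher that has not learned the hard component. Yet this teacher was trained on $\Theta(d)$ true labels, and its outputs are exact real numbers, so a sophisticated student might extract far more than one gradient step does. We determine how much can be extracted.

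\subsection{Contributions}
Let $\rho=\eta^2\min\{1,m/d^2\}$, where $\eta$ is the teacher's step size and $m$ is the number of teacher labels. We allow every $\eta\le\sqrt d/\log d$ and every $m\ge d$. The regime of \citep{mh} is $\eta=O(1)$ and $m=\Theta(d)$.
\begin{itemize}
\item In Section~\ref{sec:sign}, we give the student the whole target except the sign of the hard component. For an explicit class of links, we show that no student gains anything on that component when $\rho$ is small. Hence \emph{the alignment theorem of \citep{mh} cannot be upgraded to a test error gain on the hard component} in its regime, whatever the training procedure.
\item In Section~\ref{sec:library}, we let pre-training narrow the hard direction down to $K$ candidates. We show that a non-vanishing gain requires $\log K\lesssim1+\rho$. Even unlimited labels select among at most $e^{O(1+\eta^2)}$ skills.
\item In Section~\ref{sec:student}, we construct a student that finds the skill and its sign once $\rho\gtrsim\log(2K)$. Thus \emph{a teacher can elicit a skill that it has not learned}, and the thresholds above are the correct ones.
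\end{itemize}
The lower bounds lose a factor of at most $O(\log d)$ when $d^2/\log d\lesssim m<d^2$, and only constants elsewhere.

\subsection{Related Works}
\paragraph{Theoretical Results.}
Closest to our question, Awano and Suzuki \citep{awano} prove that multi-step SGD elicits a feature from a subspace known from pre-training. Yao et al.\ \citep{yao} prove that projected SGD succeeds from a warm start and fails from a random one. In both works the teacher is already aligned with the direction in question, and the negative results concern particular algorithms. Oh et al.\ \citep{oh} analyze feature learning with a linear convolutional teacher. Limits on the student's improvement are known for random feature models \citep{medvedev,oliveira}, where the student's features are fixed. Our teacher has vanishing alignment with the hard direction, and our lower bounds cover all students.

The one-step teacher is well studied \citep{ba,dandi,mlhd}; see \citep{mh2} for two steps. These works describe the dominant low-rank part of the update and the alignment of the neurons. They do not bound the information in the remainder, which is our subject. The signal that our student uses is the Hessian term of the first gradient, identified by Damian et al.\ \citep{damian}.

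\paragraph{Empirical Studies.}
Burns et al.\ \citep{burns} proposed the elicitation view. Cloud et al.\ \citep{cloud} observed that a teacher's outputs can transmit traits that they do not visibly express, and explained this for students that share the teacher's initialization. Here, as in \citep{mh}, the student does not know that initialization.

\paragraph{Techniques.}
Writing a score as a Gaussian divergence is an idea from Malliavin calculus \citep{gobet}. Bounding mutual information by Fisher information through a logarithmic Sobolev inequality follows Aras et al.\ \citep{aras}. The smallest eigenvalue of the tangent kernel at Gaussian initialization is studied in \citep{oymak,montanari}. We adapt the matrix Chernoff approach of \citep{oymak} to trained, non-Gaussian weights.

\subsection{Notation}
We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_\Fr$ for the Frobenius norm, and $\odot$ for the entrywise product. Upper-case letters stack vectors as rows. The Jacobian of $F$ is $DF$, and $\Pi_E$ is the projection onto a subspace $E$. For a measure $Q$, let $Q\phi=\int\phi\,dQ$. The letter $z$ denotes a standard Gaussian. The dimension $d$ is large, and the constants $c,C>0$ depend only on the fixed functions and constants of Assumption~\ref{as}.

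\section{The Model}
We use the model of \citep[Section 3]{mh}. The teacher receives $n$ independent samples
\begin{equation}\label{eq:data}
x_i\sim\N(0,I_d),\qquad y_i=f_\star(x_i):=\sigma_e(\beta_e^\top x_i)+s\,\sigma_h(\beta_h^\top x_i),
\end{equation}
where $\beta_e,\beta_h$ are orthonormal and $s\in\{\pm1\}$. It starts from independent weights $w_1,\dots,w_p\sim\N(0,I_d/d)$ and takes one gradient step on the correlation loss. This gives
\begin{equation}\label{eq:teacher}
\hat f_t(x)=\sum_{j=1}^p a_j\sigma(\hw_j^\top x),\qquad \hw_j=w_j+\eta a_j\,g(w_j),\qquad g(w)=\frac1nX^\top\big(y\odot\sigma'(Xw)\big).
\end{equation}
The student observes $m$ fresh inputs $\tx_k\sim\N(0,I_d)$ and the exact labels $\tilde y_k=\hat f_t(\tx_k)$. Let $c_k(t)=\E\sigma^{(k)}(\sqrt t z)$ and $c_k=c_k(1)$.

\begin{assumption}\label{as}
\begin{enumerate}
\item[(i)] $n,p=\Theta(d)$, $m\ge d$, and $0<\eta\le\sqrt d/\log d$. Half of the $a_j$ equal $p^{-1/2}$ and half equal $-p^{-1/2}$.
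\item[(ii)] $\sigma$ has bounded continuous derivatives of orders one to four, and $c_1,c_2\ne0$.
\item[(iii)] $\sigma_e,\sigma_h$ and their first two derivatives are bounded and continuous. Also $\E\sigma_e(z)=\E\sigma_h(z)=0$, $\E\sigma_e'(z)\neq0$, $\E\sigma_h'(z)=0$, and $\nu:=\E\sigma_h(z)^2>0$.
\end{enumerate}
\end{assumption}
This assumption is in force throughout. Part (iii) says that $\sigma_e$ has information exponent one and $\sigma_h$ has information exponent at least two.

A \emph{student} is any measurable, possibly randomized, map from $(\tX,\tilde y)$ to a predictor $\hat f_s$. We describe pre-training by a prior on $(s,\beta_h)$. The student may know this prior, $\beta_e$, the links, and all of the teacher's hyperparameters. Its test error is $\cL_s=\E(\hat f_s(x)-f_\star(x))^2$, averaged over all randomness, and $\cL_t$ is defined likewise.

Ignoring the hard component gives $\cL_s=\nu$, so the gain due to the hard skill is $\nu-\cL_s$. The teacher has no such gain: $\cL_t\ge\nu-o(1)$ by Lemma~\ref{lem:teacher}.

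\begin{definition}
Let $\rho=\eta^2\min\{1,m/d^2\}$. Let $\rho_+=\rho$ if $m\le c_*d^2/\log d$ and $\rho_+=\eta^2$ otherwise, where the constant $c_*>0$ is fixed in Appendix~\ref{app:key}.
\end{definition}
Thus $\rho_+=\rho$ unless $c_*d^2/\log d<m<d^2$, and always $\rho\le\rho_+\le C\rho\log d$.

\section{Lower Bounds for Every Student}
\subsection{Setting 1: A Known Hard Direction}\label{sec:sign}
We first let the student know $\beta_h$ exactly, as in \citep{mh}, and withhold a single bit.

\begin{theorem}\label{thm:sign}
Suppose that $\sigma_h$ is even and that $\sigma_h(z)$ and $-\sigma_h(z)$ have the same law. Let $\beta_h$ be fixed and let $s$ be uniform on $\{\pm1\}$. Then every student satisfies
\[
\cL_s\ge\nu\big(1-C\sqrt{\rho_+}\big)-o(1).
\]
\end{theorem}

An example is $\sigma_h(z)=\cos(2\pi\Phi(z))$, where $\Phi$ is the Gaussian distribution function. This link is increasing in $|z|$, so its information exponent is two.

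For $\eta=O(1)$ and $m=o(d^2/\log d)$, the theorem gives $\cL_s\ge\nu-o(1)$. This covers the student of \citep{mh} and any further training of either of its layers on the teacher's labels. Its weights can be aligned with $\beta_h$, but in this example a gain on the hard component requires pre-training to supply the sign as well.

\subsection{Setting 2: A Library of Hard Skills}\label{sec:library}
Next, we let the student know the sign and the link but be uncertain about the direction. No symmetry of the link is needed. Let $\mathbb S$ be the unit sphere of $\beta_e^\perp$.

\begin{theorem}\label{thm:library}
Let $s=1$ and $\beta_h\sim\pi$, for any probability measure $\pi$ on $\mathbb S$. For $\zeta\in[0,1)$, let
\[
\mathsf H=-\log\sup_{u\in\operatorname{supp}\pi}\pi\{\beta:|\beta^\top u|>\zeta\}.
\]
If $\mathsf H>0$, every student satisfies
\[
\cL_s\ge\nu\Big(1-\zeta^2-\frac{C(1+\rho_+)}{\mathsf H}\Big)-o(1).
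\]
\end{theorem}

A \emph{library} of size $K$ and coherence $\zeta$ is a set of $K$ vectors in $\mathbb S$ whose pairwise inner products are at most $\zeta$ in absolute value. The uniform prior on a library has $\mathsf H=\log K$. Hence, for $\eta=O(1)$ and $\zeta\to0$, the gain vanishes as soon as $K\to\infty$, however slowly and however many labels are available.

The theorem also shows that pre-training is necessary. For the uniform prior on $\mathbb S$, we have $\mathsf H\ge(d-1)\zeta^2/2-\log2$. Taking $\zeta^2=1/\log d$ gives $\cL_s\ge\nu-o(1)$ for all $\eta$ and $m$ allowed by Assumption~\ref{as}.

\subsection{The Sensitivity of Exact Labels}
The usual divergence bounds for regression rely on label noise, and here there is none. Both theorems instead follow from a bound on the Fisher information of the labels with respect to the teacher's training inputs.

Fix a constant $R>\|\sigma_e\|_\infty+\|\sigma_h\|_\infty$ with $\mathbb P(\|X\|>R\sqrt d)\le e^{-d}$, and let
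\[
\cD=\{(X,y):\|X\|<2R\sqrt d,\ \|y\|_\infty<R\}.
\]
For $(X,y)\in\cD$, let $P_{X,y}$ be the law of $(\tX,\tilde y)$ when the teacher is trained on $(X,y)$. Let $V\in\R^{n\times d}$ have its rows $v_i$ in a subspace $E$ of dimension at most three. Write $\partial_V$ for the derivative along $X+tV$ with $y$ fixed, and set
\begin{equation}\label{eq:M}
\kappa=1+\frac1n\sum_i\big(\|v_i\|^4+\|\Pi_Ex_i\|^4\big),\qquad M=\kappa+\Big\|\sum_i c_1\big(\|x_i\|^2/d\big)\,y_iv_i\Big\|.
\end{equation}
A \emph{test function} $\phi(\tX,\tilde y)$ is bounded, measurable, and $C^1$ in $\tilde y$ with bounded gradient.

\begin{proposition}\label{prop:key}
There are measures $Q_{X,y}\le P_{X,y}$, of mass $1-o(1)$ uniformly on $\cD$ and equivariant under simultaneous rotation of the $x_i$ and $\tx_k$, with the following property. For every test function $\phi$, the map $(X,y)\mapsto Q_{X,y}\phi$ is $C^1$ on $\cD$, and for every $V$ as above,
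\[
|\partial_VQ_{X,y}\phi|^2\le CM^2\,(\rho_++d^{-1})\;Q_{X,y}\phi^2 .
\]
\end{proposition}

\paragraph{Mechanism of the Lower Bound.}
The quantity $M$ is bounded when the perturbation nearly preserves $X^\top y$, the direction that the teacher does learn. Such a perturbation moves each label by only $O(\eta/d)$. While the teacher has many more weights than the student has labels, a comparably small change of the unknown initialization has exactly the same effect on all labels. The initialization therefore hides the perturbation as well as label noise of constant variance would. To prove the theorems, we connect the training distributions of different tasks by perturbations with bounded $M$.

\section{A Matching Student}\label{sec:student}
Suppose now that $h_2:=\E\sigma_h''(z)\ne0$ and that $\sigma(z)-\sigma(-z)$ is linear, as it is for softplus and GELU. Given a library of size $K$ and $\delta\in(0,1)$, the student proceeds as follows.
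\begin{enumerate}
\item Fit a linear function $\hat\ell^\top x$ to half of the labels by least squares.
\item Discard every candidate $u$ with $|\hat\ell^\top u|>1$.
\item Split the other labels into $\lceil8\log(4K/\delta)\rceil$ equal blocks. For each remaining $u$, let $Z_u$ be the median of the block averages of $(\tilde y_k-\hat\ell^\top\tx_k)\big((u^\top\tx_k)^2-1\big)$.
\item Return a maximizer $\hat\beta$ of $|Z_u|$ and $\hat s=\operatorname{sign}(h_2Z_{\hat\beta})$. If no candidate remains, return any pair.
\end{enumerate}

\begin{theorem}\label{thm:upper}
Under these conditions, for every $\delta$ there is a constant $C_\delta$ such that the following holds for large $d$. Let $s\in\{\pm1\}$, and let $\beta_h$ belong to a library of size $K\ge1$ and coherence $1/2$. If $\rho\ge C_\delta\log(2K)$, then $(\hat s,\hat\beta)=(s,\beta_h)$ with probability at least $1-\delta$.
\end{theorem}

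The procedure does not use $\beta_e$. With the side information allowed in the lower bounds, the predictor $\sigma_e(\beta_e^\top x)+\hat s\sigma_h(\hat\beta^\top x)$ has $\cL_s\le4\nu\delta$. Combining the three theorems gives the following transition.

\begin{corollary}
Under the conditions of this section, let $\cL_s^\star$ be the infimum of $\cL_s$ over all students.
\begin{itemize}
\item In the setting of Theorem~\ref{thm:sign}, $\cL_s^\star\to\nu$ if $\rho_+\to0$, and $\cL_s^\star\to0$ if $\rho\to\infty$.
\item For the uniform prior on a library with $K\to\infty$ and coherence $o(1)$, $\cL_s^\star\to\nu$ if $\rho_+/\log K\to0$, and $\cL_s^\star\to0$ if $\rho/\log K\to\infty$.
\end{itemize}
\end{corollary}

\paragraph{Mechanism of Weak-to-Strong Generalization.}
The gradient step stretches the neurons of one sign along $\beta_h$ and contracts the others. This leaves a quadratic term of size $\eta/d$ in the teacher, which is too small to help its predictions. The student only has to detect this term. It competes with sampling error of size $m^{-1/2}$ and initialization error of size $1/d$, which explains the form of $\rho$. With true labels, $O(\log(2K))$ samples would suffice for the same test. For selecting the hard skill, a weak label is therefore worth about $\eta^2/d^2$ true labels, and the whole teacher is worth about $\eta^2$.

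\section{Conclusion}
We determined when a one-step teacher can elicit a hard skill from a pre-trained student. The uncertainty left by pre-training must be at most of order $\eta^2\min\{1,m/d^2\}$. With a constant step size and linearly many labels, even one bit can be out of reach. Our proofs use bounded links, a smooth activation, and Gaussian inputs that the student does not choose. We leave open the logarithmic gap just below $m=d^2$, and the thresholds for information exponent three or more, where our lower bounds hold but may not be tight.

{\small
\begin{thebibliography}{99}
\bibitem{aras} E.~Aras, K.-Y.~Lee, A.~Pananjady, T.~Courtade. A family of Bayesian Cram\'er--Rao bounds, and consequences for log-concave priors. arXiv:1902.08582, 2019.
\bibitem{awano} R.~Awano, T.~Suzuki. The mechanism of weak-to-strong generalization: Feature elicitation from latent knowledge. arXiv:2605.12908, 2026.
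\bibitem{ba} J.~Ba, M.~Erdogdu, T.~Suzuki, Z.~Wang, D.~Wu, G.~Yang. High-dimensional asymptotics of feature learning: How one gradient step improves the representation. arXiv:2205.01445, 2022.
\bibitem{bgl} D.~Bakry, I.~Gentil, M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{bmmp} A.~Bandeira, A.~Maillard, S.~Mendelson, E.~Paquette. Fitting an ellipsoid to a quadratic number of random points. arXiv:2307.01181, 2023.
\bibitem{burns} C.~Burns et al. Weak-to-strong generalization: Eliciting strong capabilities with weak supervision. ICML, 2024.
\bibitem{cloud} A.~Cloud et al. Subliminal learning: Language models transmit behavioral traits via hidden signals in data. arXiv:2507.14805, 2025.
\bibitem{damian} A.~Damian, J.~Lee, M.~Soltanolkotabi. Neural networks can learn representations with gradient descent. COLT, 2022.
\bibitem{dandi} Y.~Dandi, F.~Krzakala, B.~Loureiro, L.~Pesce, L.~Stephan. How two-layer neural networks learn, one (giant) step at a time. arXiv:2305.18270, 2023.
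\bibitem{gobet} E.~Gobet. Local asymptotic mixed normality property for elliptic diffusion: A Malliavin calculus approach. \emph{Bernoulli}, 2001.
\bibitem{goldstein} L.~Goldstein. Bounds on the constant in the mean central limit theorem. \emph{Annals of Probability}, 2010.
\bibitem{medvedev} M.~Medvedev, K.~Lyu, D.~Yu, S.~Arora, Z.~Li, N.~Srebro. Weak-to-strong generalization even in random feature networks, provably. ICML, 2025.
\bibitem{mh} B.~Moniri, H.~Hassani. On the mechanisms of weak-to-strong generalization: A theoretical perspective. arXiv:2505.18346, 2025.
\bibitem{mh2} B.~Moniri, H.~Hassani. Feature learning in linear-width two-layer networks: Two vs.\ one step of gradient descent. arXiv:2605.17767, 2026.
\bibitem{mlhd} B.~Moniri, D.~Lee, H.~Hassani, E.~Dobriban. A theory of non-linear feature learning with one gradient step in two-layer neural networks. arXiv:2310.07891, 2023.
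\bibitem{montanari} A.~Montanari, Y.~Zhong. The interpolation phase transition in neural networks: Memorization and generalization under lazy training. \emph{Annals of Statistics}, 2022.
\bibitem{nualart} D.~Nualart. \emph{The Malliavin Calculus and Related Topics}. Springer, 2006.
\bibitem{oh} J.~Oh, J.~Song, C.~Yun. From linear to nonlinear: Provable weak-to-strong generalization through feature learning. NeurIPS, 2025.
\bibitem{oliveira} D.~Oliveira, E.~Paquette. Quadratic weak-to-strong generalization in random feature networks via random matrix theory. arXiv:2610.09044, 2026.
\bibitem{oymak} S.~Oymak, M.~Soltanolkotabi. Toward moderate overparameterization: Global convergence guarantees for training shallow neural networks. \emph{IEEE JSAIT}, 2020.
\bibitem{tropp} J.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 2012.
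\bibitem{yao} W.~Yao et al. On the blessing of pre-training in weak-to-strong generalization. arXiv:2605.05710, 2026.
\end{thebibliography}
}

\appendix
\section{Preliminaries}
\subsection{Gaussian Calculus}
Let $z$ be a standard Gaussian vector. For a vector field $u$, let $\mathsf D^*u=\langle z,u\rangle-\operatorname{div}u$. For $C^1$ functions and fields that grow at most polynomially together with their derivatives, the following are standard \citep{nualart,bgl}:
\begin{gather}
\E\langle\nabla F,u\rangle=\E[F\,\mathsf D^*u],\qquad \E(\mathsf D^*u)^2\le\E\|u\|^2+\E\|Du\|_\Fr^2,\label{eq:ibp}\\
\operatorname{Cov}(F_1,F_2)=\int_0^1\E\langle\nabla F_1(z),\nabla F_2(z_t)\rangle\,dt.\label{eq:cov}
\end{gather}
Here $z_t=tz+\sqrt{1-t^2}z'$ for an independent copy $z'$. Equation \eqref{eq:cov} implies the Poincar\'e inequality. We also use that a centered $L$-Lipschitz function of $z$ is $L$-sub-Gaussian.

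\subsection{Cited Results}
\begin{enumerate}
\item[(F1)] \emph{Logarithmic Sobolev inequality} \citep{bgl}. Under the uniform law on the $k$-dimensional unit sphere, a $C^1$ function $q\ge0$ satisfies $\E[q\log(q/\E q)]\le\frac1{2k}\E[\|\nabla q\|^2/q]$.
\item[(F2)] \emph{Matrix Chernoff} \citep{tropp}. Let $S$ be a sum of independent positive semidefinite $m\times m$ matrices of norm at most $b$. If $\E S\succeq I$, then $S\succeq I/2$ with probability at least $1-me^{-1/(8b)}$. If $\E S\preceq I$, then $S\preceq2I$ with probability at least $1-me^{-1/(3b)}$.
\item[(F3)] \emph{Squared Gram matrix} \citep[Lemma 2.1]{bmmp}. Let $\omega_1,\dots,\omega_m$ be independent uniform unit vectors in $\R^d$. With probability at least $1-m^{-1}-2e^{-cm}$, the matrix $((\omega_k^\top\omega_l)^2)_{k,l}$ is within $C(d^{-1}+\sqrt m/d+m/d^2)$ of $(1-d^{-1})I+d^{-1}\mathbf1\mathbf1^\top$ in operator norm.
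\item[(F4)] \emph{Mean central limit theorem} \citep{goldstein}. For independent uniform signs $\epsilon_i$ and $\lambda\ne0$, the Wasserstein-1 distance between $\sum_i\epsilon_i\lambda_i$ and $\N(0,\|\lambda\|^2)$ is at most $C\sum_i|\lambda_i|^3/\|\lambda\|^2$.
\end{enumerate}

\subsection{Three Elementary Lemmas}
\begin{lemma}\label{lem:cut}
For a nonempty bounded subset $\cG$ of a Euclidean space and $\tau>0$, there is a smooth $\chi$ with values in $[0,1]$ such that $\chi=1$ and $\nabla\chi=0$ on $\cG$, $\chi=0$ at distance more than $3\tau$ from $\cG$, and $\|\nabla\chi\|\le1/\tau$. It is invariant under the orthogonal maps that preserve $\cG$.
\end{lemma}
\begin{proof}
Clip $2-\operatorname{dist}(\cdot,\cG)/\tau$ to $[0,1]$ and convolve with a radial mollifier of radius $\tau$.
\end{proof}

\begin{lemma}\label{lem:M}
Suppose the vectors $x_i^\perp=x_i-\Pi_Ex_i$ are independent standard Gaussians in $E^\perp$, independent of $(X\Pi_E,y,V)$. Then $\E[M^2\mid X\Pi_E,y,V]\le C(\kappa^2+\|V^\top y\|^2)$.
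\end{lemma}
\begin{proof}
The function $c_1(\cdot)$ is bounded and Lipschitz, since $c_1'(t)=c_3(t)/2$. Hence
\[
c_1(\|x_i\|^2/d)=\bar c+\gamma_i+O(\|\Pi_Ex_i\|^2/d),
\]
where $\bar c$ is a bounded constant and $\gamma_i$ is a centered function of $x_i^\perp$ with variance $O(1/d)$. In the sum in \eqref{eq:M}, the three terms contribute at most $C\|V^\top y\|$, $C\|V\|_\Fr/\sqrt d\le C\kappa$, and $C\kappa$ to the conditional $L^2$ norm.
\end{proof}

\begin{lemma}\label{lem:teacher}
$\cL_t\ge\nu-Cd^{-1/2}$.
\end{lemma}
\begin{proof}
Let $h(x)=s\sigma_h(\beta_h^\top x)$. Since $\sigma_h$ is orthogonal to affine functions, Taylor expansion gives $|\E_x[\sigma(w^\top x)h(x)]|\le C(w^\top\beta_h)^2$. For fixed $w$, the variable $\beta_h^\top g(w)$ has variance $O(1/n)$. Its mean is $O(|w^\top\beta_e|+|w^\top\beta_h|)$, because $\E[y\,\beta_h^\top x]=0$. So $\E(\hw_j^\top\beta_h)^2\le C/d$ and $\E|\langle\hat f_t,h\rangle_{L^2}|\le Cd^{-1/2}$. Finally, Cauchy--Schwarz gives $\cL_t\ge\E(\nu-\langle\hat f_t,h\rangle_{L^2})^2/\nu$.
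\end{proof}

\section{Proof of Proposition~\ref{prop:key}}\label{app:key}
Fix $(X,y)\in\cD$ and $V$. Let $G=\sqrt d\,(w_1,\dots,w_p)$, a standard Gaussian vector. We regard the labels as a function $Y(X,y,G,\tX)\in\R^m$, and set $J=D_GY$ and $r=\partial_VY$. The plan is to find a small field $u$ with $Ju=r$ and integrate by parts in $G$.

Let $\ep=\eta/\sqrt p\le C/\log d$ and $T_\pm(w)=w\pm\ep g(w)$. Then $\hw_j=T_j(w_j)$, where $T_j=T_{\operatorname{sign}a_j}$. We write $T$ for either map. We have
\[
Dg=\tfrac1nX^\top\diag\big(y\odot\sigma''(Xw)\big)X,\qquad D^2g[e]=\tfrac1nX^\top\diag\big(y\odot\sigma'''(Xw)\odot Xe\big)X,
\]
and the tensor $D^2g$ is symmetric. Uniformly in $w$,
\begin{equation}\label{eq:g}
\|g\|\le C,\qquad\|Dg\|\le C,\qquad\|D^2g[e]\|_\Fr\le C\sqrt d\,\|e\|,\qquad \tfrac12I\preceq DT\preceq2I.
\end{equation}

\subsection{The Velocity of the Labels}
Let $\psi(w)=n^{-1}V^\top(y\odot\sigma'(Xw))\in E$. Then $\|\E\psi\|\le CM/d$ by \eqref{eq:M}. The matrix $D\psi=n^{-1}V^\top\diag(y\odot\sigma''(Xw))X$ has rank at most three and Frobenius norm at most $CM$. The derivative $\dot g=\partial_Vg$ satisfies
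\[
\dot g=\psi+D\psi^\top\Pi_Ew,\qquad D\dot g=D\psi+D\psi^\top+\tfrac1nX^\top\diag\big(y\odot\sigma'''(Xw)\odot Vw\big)X.
\]
Applying the Poincar\'e inequality to $\psi$, and using $\E\|\Pi_Ew\|^2\le3/d$ and $\E\|Vw\|^2\le CM^2$, we get
\begin{equation}\label{eq:gdot}
\E\|\dot g\|^2\le CM^2/d,\qquad\E\|D\dot g\|_\Fr^2\le CM^2.
\end{equation}

\begin{lemma}\label{lem:r}
With the expectation over $G$ and $\tX$, we have $\E\|r\|^2+\E\|D_Gr\|_\Fr^2\le CM^2\eta^2m/d^2$.
\end{lemma}
\begin{proof}
The coordinate of $r$ at an input $x\sim\N(0,I_d)$ is
\[
r(x)=\frac\eta p\sum_j\sigma'\big(x^\top T_j(w_j)\big)\,x^\top\dot g(w_j).
\]
By \eqref{eq:g} and \eqref{eq:gdot},
\[
\E\|\nabla_Gr(x)\|^2\le\frac{C\eta^2}{pd}\,\E\Big[(x^\top\dot g)^2\|x\|^2+\|D\dot g\,x\|^2\Big]\le\frac{CM^2\eta^2}{d^2}.
\]
By the Poincar\'e inequality, the same bound holds for $\E_x\operatorname{Var}_Gr(x)$. It remains to show that
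\[
\E_w\big[\sigma'(x^\top T)\,x^\top\psi\big]+\E_w\big[\sigma'(x^\top T)\,w^\top D\psi\,x\big]
\]
has norm at most $CM/d$ in $L^2(x)$.

The first term is a product of means, bounded by $C|x^\top\E\psi|$, plus a covariance. By \eqref{eq:cov}, the covariance is at most
\[
\frac Cd\int_0^1\E_{w,w_t}\big|x^\top DT(w)D\psi(w_t)^\top x\big|\,dt
\]
in absolute value. A matrix $B$ of rank at most three satisfies $\E(x^\top Bx)^2\le5\|B\|_\Fr^2$. Minkowski's inequality now gives the required bound.

For the second term, write $w^\top D\psi\,x=\sum_e(w^\top e)(e^\top D\psi\,x)$ over an orthonormal basis of $E$. Integration by parts in $w^\top e$ turns this term into
\[
\frac1d\sum_e\E_w\Big[\sigma''(x^\top T)(x^\top DT\,e)(e^\top D\psi\,x)+\sigma'(x^\top T)\,\tfrac1nx^\top X^\top\big(y\odot\sigma'''(Xw)\odot Ve\odot Xe\big)\Big].
\]
For each $w$, both summands have $L^2(x)$ norm at most $CM$, because $\|D\psi\|\le CM$ and $\|Ve\odot Xe\|^2\le n\kappa$.
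\end{proof}

\subsection{Many Labels}
Suppose $m>c_*d^2/\log d$, and take $Q_{X,y}=P_{X,y}$. Let $u_j=\sqrt d\,\eta a_j\,DT_j(w_j)^{-1}\dot g(w_j)$. Moving $G$ along $u$ changes each $\hw_j$ at the rate $\eta a_j\dot g(w_j)=\partial_V\hw_j$, so $Ju=r$. By \eqref{eq:g} and \eqref{eq:gdot},
\[
\E\|u\|^2+\E\|D_Gu\|_\Fr^2\le C\eta^2\big(d\,\E\|\dot g\|^2+\E\|D\dot g\|_\Fr^2\big)\le CM^2\eta^2.
\]
Now $\partial_VQ_{X,y}\phi=\E\langle\nabla\phi,Ju\rangle=\E[\phi\,\mathsf D^*u]$. Cauchy--Schwarz and \eqref{eq:ibp} prove the proposition in this case.

\subsection{The Tangent Kernel of the Trained Teacher}
From now on, $d\le m\le c_*d^2/\log d$. Let $q_k=\|\tx_k\|^2/d$ and $\Theta_{kl}=(\tx_k^\top\tx_l/d)^2$. Let $\cX$ be the rotation-invariant set of $\tX$ for which
\[
\|\tX\|\le3\sqrt m,\qquad\max_k|q_k-1|\le d^{-1/4},\qquad\tfrac12I\preceq\Theta-qq^\top/d\preceq2I.
\]
By Gaussian concentration and (F3), conjugated by $\diag(q)$, this set has probability $1-o(1)$. With $S_j'=\diag\sigma'(\tX\hw_j)$ and $S_j''=\diag\sigma''(\tX\hw_j)$, define
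\[
\Gamma_1=\frac1{pd}\sum_jS_j'\tX\tX^\top S_j',\qquad\Gamma_2=\frac1p\sum_jS_j''\Theta S_j''.
\]
For $\alpha\in\R^m$ and $h_\alpha(w)=\sum_k\alpha_k\sigma(\tx_k^\top w)$, these matrices satisfy
\begin{equation}\label{eq:forms}
\alpha^\top\Gamma_1\alpha=\frac1{pd}\sum_j\|\nabla h_\alpha(\hw_j)\|^2,\qquad\alpha^\top\Gamma_2\alpha=\frac1{pd^2}\sum_j\|\nabla^2h_\alpha(\hw_j)\|_\Fr^2.
\end{equation}

\begin{lemma}\label{lem:ntk}
There is a constant $c_\Gamma>0$ such that the probability that $\tX\in\cX$ but $\Gamma_1\not\succeq c_\Gamma(I+\Gamma_2)$ is at most $2me^{-cd^2/m}+2me^{-c(\log d)^{3/2}}$.
\end{lemma}
\begin{proof}
Let $\bar g=\E g$, so that $\|\bar g\|\le C$. Outside an event of probability $2me^{-c(\log d)^{3/2}}$, we have $\max_k|\bar g^\top\tx_k|\le(\log d)^{3/4}$. Fix such an $\tX\in\cX$. All expectations below are over the weights.

Let $\mu^\pm$ and $\Sigma^\pm$ be the mean and covariance of $\sigma''(\tX T_\pm(w))$. The Poincar\'e inequality gives $\|\Sigma^\pm\|\le Cm/d$ and
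\[
|\mu_k^\pm-c_2(q_k)|\le C\ep\,\E|g^\top\tx_k|\le C\ep\,(1+|\bar g^\top\tx_k|)=o(1).
\]
Since $c_2\ne0$, the matrix $\Gamma_0=\frac12\sum_\pm\diag(\mu^\pm)\Theta\diag(\mu^\pm)$ satisfies $\Gamma_0\succeq cI$.

\emph{Mean of $\Gamma_1$.} For a unit vector $e$ and a $C^1$ function $F$ with bounded gradient, integration by parts in the variable $\sqrt d\,w$ gives
\[
\E\big[e^\top(\nabla F)(T(w))\big]=\sqrt d\;\E\big[F(T(w))\,\mathsf D^*(DT^{-1}e)\big].
\]
In this variable, the Jacobian of $DT^{-1}e$ is $\mp\ep d^{-1/2}DT^{-1}D^2g[DT^{-1}e]$, whose Frobenius norm is bounded by \eqref{eq:g}. Hence $\|\E(\nabla F)(T)\|^2\le Cd\,\E F(T)^2$. Apply this to each partial derivative of $h_\alpha$ and sum. By \eqref{eq:forms},
\[
\alpha^\top(\E\Gamma_1)\alpha\ge\frac c{2d^2}\sum_\pm\Big\|\sum_k\alpha_k\mu_k^\pm\tx_k\tx_k^\top\Big\|_\Fr^2=c\,\alpha^\top\Gamma_0\alpha.
\]

\emph{Mean of $\Gamma_2$.} We have $\E\Gamma_2=\Gamma_0+\frac12\sum_\pm\Theta\odot\Sigma^\pm$. By the Schur product theorem,
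\[
\Theta\odot\Sigma^\pm\preceq2I\odot\Sigma^\pm+d^{-1}\diag(q)\Sigma^\pm\diag(q)\preceq C(1+m/d^2)I.
\]
Therefore $I+\E\Gamma_2\preceq C\,\E\Gamma_1$.

\emph{Concentration.} The summands of $\Gamma_1$ and $\Gamma_2$ have norm at most $Cm/d^2$, and $\E\Gamma_1\succeq cI$. Conjugate by $(\E\Gamma_1)^{-1/2}$ and apply (F2). With probability at least $1-2me^{-cd^2/m}$, we get $\Gamma_1\succeq\frac12\E\Gamma_1$ and $\Gamma_2\preceq C\,\E\Gamma_1$. The claim follows.
\end{proof}

\subsection{The Vector Field}
\begin{lemma}\label{lem:u}
At any $G$ and $\tX\in\cX$ where $\Gamma_1\succeq\frac12c_\Gamma(I+\Gamma_2)$, the field $u=J^\top(JJ^\top)^{-1}r$ is well defined and satisfies $\|u\|^2+\|D_Gu\|_\Fr^2\le C(\|r\|^2+\|D_Gr\|_\Fr^2)$.
\end{lemma}
\begin{proof}
The $j$-th block of $J$ is $a_jd^{-1/2}S_j'\tX\,DT_j$. So $JJ^\top\succeq\Gamma_1/4\succeq cI$, and $\|u\|\le C\|r\|$. Let $\Pi$ be the projection onto the row space of $J$. We bound the two parts of $D_Gu$ separately.

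\emph{Off the row space.} Write $u=J^\top\alpha$. Then $(I-\Pi)D_Gu=(I-\Pi)H_\alpha$, where $H_\alpha=\sum_k\alpha_k\nabla_G^2Y_k$. This matrix is block diagonal, with blocks
\[
\frac{a_j}d\Big(DT_j\,\nabla^2h_\alpha(\hw_j)\,DT_j+\eta a_j\,D^2g[\nabla h_\alpha(\hw_j)]\Big).
\]
By \eqref{eq:g} and \eqref{eq:forms}, $\|H_\alpha\|_\Fr^2\le C\alpha^\top(\Gamma_1+\Gamma_2)\alpha\le C\alpha^\top JJ^\top\alpha=C\|u\|^2$.

\emph{On the row space.} Differentiate $Ju=r$. Since Hessians are symmetric, this gives $J\,D_Gu=D_Gr-J'$, where $J'$ is the derivative of $J$ in the direction $u$. The $j$-th block of $J'$ is
\[
\frac{a_j}d\Big(\diag\big(S_j''\tX\,DT_ju_j\big)\tX\,DT_j+\eta a_jS_j'\tX\,D^2g[u_j]\Big).
\]
Both terms in the parentheses have Frobenius norm at most $C\sqrt{md}\,\|u_j\|$. For the first we use $\|\tx_k\|^2\le2d$, and for the second we use \eqref{eq:g}. Thus $\|J'\|_\Fr^2\le C\frac m{pd}\|u\|^2\le C\|u\|^2$. Finally, $\|\Pi D_Gu\|_\Fr\le C\|J\,D_Gu\|_\Fr$.
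\end{proof}

\subsection{Putting Everything Together}
Let $\cG$ be the set of $(X,y,G,\tX)$ with $(X,y)\in\cD$, $\|G\|\le d^2$, $\tX\in\cX$, and $\Gamma_1\succeq c_\Gamma(I+\Gamma_2)$. It is invariant under simultaneous rotations, and its unit neighborhood lies in the ball of radius $d^3$. The explicit formulas above show that there is an absolute constant $A\ge1$ such that, on this ball, $\Gamma_1$ and $\Gamma_2$ are $d^A$-Lipschitz in all variables, and $\|r\|\le d^AM$ whenever $(X,y)\in\cD$.

By Lemma~\ref{lem:ntk}, we can fix $c_*$ so that, for every $(X,y)\in\cD$,
\begin{equation}\label{eq:bad}
\mathbb P\big(\tX\in\cX,\ (X,y,G,\tX)\notin\cG\big)\le d^{-4A-4}.
\end{equation}
Take $\chi$ from Lemma~\ref{lem:cut} with $\tau=d^{-A-1}$, and define
\[
Q_{X,y}\phi=\E\big[\mathbf1_\cX\,\chi^2\,\phi(\tX,Y)\big].
\]
The claims about domination, mass, equivariance and differentiability follow from this definition. By the choice of $\tau$, Lemma~\ref{lem:u} applies on the support of $\chi$ when $\tX\in\cX$. In particular, $\chi u$ is a compactly supported $C^1$ field of $G$.

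Use $r=Ju$, integration by parts in $G$, and the identity $\mathsf D^*(\chi^2u)=\chi\,\mathsf D^*(\chi u)-\chi\langle\nabla_G\chi,u\rangle$. This gives
\[
\partial_VQ_{X,y}\phi=\E[\mathbf1_\cX\,\chi\,\phi\,S],\qquad S=2\,\partial_V\chi+\mathsf D^*(\chi u)-\langle\nabla_G\chi,u\rangle.
\]
By \eqref{eq:ibp} and Lemma~\ref{lem:u},
\[
\E[\mathbf1_\cX S^2]\le C\,\E\big[\|r\|^2+\|D_Gr\|_\Fr^2\big]+C\,\E\big[\mathbf1_\cX\|\nabla\chi\|^2(\|V\|_\Fr^2+\|r\|^2)\big].
\]
The first term is at most $CM^2\rho$ by Lemma~\ref{lem:r}. Since $\nabla\chi=0$ on $\cG$, the second is at most $CM^2/d$ by \eqref{eq:bad}. Cauchy--Schwarz completes the proof.\qed

\section{Proof of Theorem~\ref{thm:sign}}
Let $P_\pm$ be the law of $(\tX,\tilde y)$ given $s=\pm1$. The posterior mean is the optimal predictor, so
\[
\cL_s\ge\nu\Big(1-\E\big[\E[s\mid\tX,\tilde y]^2\big]\Big)\ge\nu\Big(1-\E\big|\E[s\mid\tX,\tilde y]\big|\Big)=\nu\big(1-\mathrm{TV}(P_+,P_-)\big).
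\]
We couple the two training sets so that they have the same labels and almost the same $X^\top y$.

\paragraph{The Coupling.}
By the assumption on $\sigma_h$, there is a pair $(t,t')$, each distributed as $|z|$, with $\sigma_h(t)=-\sigma_h(t')$. Draw independent copies $(t_i,t_i')$ and independent standard Gaussians $z_i$, and set
\[
y_i=\sigma_e(z_i)+\sigma_h(t_i)=\sigma_e(z_i)-\sigma_h(t_i'),\qquad\lambda_i=y_it_i,\qquad\lambda_i'=y_it_i'.
\]
Because $\sigma_e$ is centered,
\[
\E\lambda_i^2=\E\lambda_i'^2=\E\sigma_e(z)^2+\E[z^2\sigma_h(z)^2]>0.
\]
So the event $\mathcal A=\{\|\lambda\|^2,\|\lambda'\|^2\ge cn\}$ has probability $1-o(1)$. Also $\E|\|\lambda\|^2-\|\lambda'\|^2|\le C\sqrt n$, which gives $\E[\mathbf1_{\mathcal A}|\|\lambda\|-\|\lambda'\||]\le C$.

Conditionally on these variables, draw two uniform sign vectors $\epsilon,\epsilon'\in\{\pm1\}^n$ such that $\epsilon^\top\lambda$ and $\epsilon'^\top\lambda'$ are quantile coupled. This coupling attains the Wasserstein-1 distance. By (F4) and the triangle inequality,
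\begin{equation}\label{eq:couple}
\E\big[\mathbf1_{\mathcal A}|\epsilon^\top\lambda-\epsilon'^\top\lambda'|\big]\le C.
\end{equation}
Let $E=\operatorname{span}(\beta_e,\beta_h)$, and draw independent standard Gaussians $x_i^\perp\in E^\perp$. Let $X_0$ have rows $z_i\beta_e+\epsilon_it_i\beta_h+x_i^\perp$, and let $X_1$ have rows $z_i\beta_e+\epsilon_i't_i'\beta_h+x_i^\perp$. Since $\sigma_h$ is even, $(X_0,y)$ and $(X_1,y)$ follow \eqref{eq:data} with $s=1$ and $s=-1$, respectively.

\paragraph{Interpolation.}
Let $V=X_1-X_0$ and $X_\theta=X_0+\theta V$ for $\theta\in[0,1]$. Let $M_\theta$ be the quantity \eqref{eq:M} at $(X_\theta,y)$. We have $\|V^\top y\|=|\epsilon^\top\lambda-\epsilon'^\top\lambda'|$ and $\E\kappa\le C$. Lemma~\ref{lem:M} and \eqref{eq:couple} therefore give $\E[\mathbf1_{\mathcal A}M_\theta]\le C$.

With probability $1-o(1)$, both endpoints lie in $\cD$, and by convexity so does the segment. For a test function $0\le\phi\le1$, Proposition~\ref{prop:key} then yields
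\[
|P_+\phi-P_-\phi|\le o(1)+C\sqrt{\rho_++d^{-1}}\int_0^1\E[\mathbf1_{\mathcal A}M_\theta]\,d\theta\le C\sqrt{\rho_+}+o(1).
\]
The bound is uniform in $\phi$, and these functions determine the total variation distance.\qed

\section{Proof of Theorem~\ref{thm:library}}
Let $\chi_0(X)$ be the cutoff of Lemma~\ref{lem:cut} for $\{\|X\|\le R\sqrt d\}$ with $\tau=1$. For $\beta\in\mathbb S$, let $y_\beta(X)$ be the labels \eqref{eq:data} with $\beta_h=\beta$, and set
\[
Q_\beta=\E_X\big[\chi_0(X)^2\,Q_{X,y_\beta(X)}\big].
\]
This measure is dominated by the true law of $(\tX,\tilde y)$. Its mass is $1-o(1)$ and, by equivariance, does not depend on $\beta$. We first show that for every test function $\phi$ and every unit tangent vector $\beta'$ at $\beta$,
\begin{equation}\label{eq:fisher}
|\partial_{\beta'}Q_\beta\phi|^2\le C(1+\rho_+)\,Q_\beta\phi^2.
\end{equation}

\paragraph{Rotating the Training Set.}
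Let $E=\operatorname{span}(\beta_e,\beta,\beta')$ and $\Omega=\beta'\beta^\top-\beta\beta'^\top$. Replacing $\beta$ by $e^{\theta\Omega}\beta$ has the same effect in law as replacing each $x_i$ by $e^{\theta\Omega}x_i$ and keeping $y$. With $\Psi(X,y)=\chi_0(X)^2Q_{X,y}\phi$, this gives
\[
\partial_{\beta'}Q_\beta\phi=\E\big[(\partial_{X\Omega^\top}\Psi)(X,y_\beta(X))\big].
\]
The direction $X\Omega^\top$ changes $X^\top y$ at a rate of order $\sqrt n$, which is too fast for Proposition~\ref{prop:key}. We cancel this change by sliding the inputs along the level sets of $f_\star$.

\paragraph{The Correction.}
Define
\[
t(x)=\sigma_e'(\beta_e^\top x)\beta-\sigma_h'(\beta^\top x)\beta_e,\qquad B(x)=t(x)t(x)^\top+\beta'\beta'^\top,\qquad N=\E[f_\star(x)^2B(x)].
\]
Then $B(x)\nabla f_\star(x)=0$.

We claim that $N$, whose entries in the basis $(\beta_e,\beta,\beta')$ do not depend on $d$, is positive definite on $E$. It suffices to consider $e\in\operatorname{span}(\beta_e,\beta)$ with $e^\top Ne=0$. Then $e^\top t=0$ almost everywhere on $\{f_\star\neq0\}$. On $\{f_\star=0\}$, the norm $\|t\|=\|\nabla f_\star\|$ vanishes almost everywhere. Hence $(e^\top\beta)\sigma_e'(\beta_e^\top x)=(e^\top\beta_e)\sigma_h'(\beta^\top x)$ almost surely. Taking expectations gives $e^\top\beta=0$. Since $\sigma_h$ is not constant, $e=0$.

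With $N^{-1}$ denoting the inverse on $E$, let
\[
\xi=N^{-1}\Omega X^\top y/n,\qquad U_i=y_iB(x_i)\xi,\qquad V=X\Omega^\top-U,
\]
where $U$ has rows $U_i$. Because $\E[y_i\Omega x_i]=0$, every fixed $L^k$ norm of $\xi$ is $O(n^{-1/2})$. The Jacobian of $\xi$ in $x_i$ has Frobenius norm at most $C(1+\|\Pi_Ex_i\|)/n$, so $\E\|D_X\xi\|_\Fr^2\le C/n$. The function $f_\star B$ and its derivative are bounded. By \eqref{eq:ibp},
\begin{equation}\label{eq:U}
\E(\mathsf D^*U)^2\le Cn\,\E\big[\|\xi\|^2+\|D_X\xi\|_\Fr^2\big]\le C.
\end{equation}
Moreover,
\[
V^\top y=\Big(nN-\sum_iy_i^2B(x_i)\Big)\xi.
\]
The two factors have $L^4$ norms $O(\sqrt n)$ and $O(n^{-1/2})$, so $\E\|V^\top y\|^2\le C$. The rows of $V$ lie in $E$, both $y$ and $V$ are functions of $X\Pi_E$, and $\E\kappa^2\le C$. Lemma~\ref{lem:M} gives $\E M^2\le C$.

\paragraph{The Fisher Information.}
Split $\partial_{X\Omega^\top}=\partial_U+\partial_V$. The labels $y_\beta(X)$ have zero derivative along $U$. Integration by parts in $X$ therefore gives $\E[\partial_U\Psi]=\E[\Psi\,\mathsf D^*U]$, which is at most $C(Q_\beta\phi^2)^{1/2}$ in absolute value by \eqref{eq:U}. Next,
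\[
\partial_V\Psi=\chi_0^2\,\partial_VQ_{X,y}\phi+2\chi_0(\partial_V\chi_0)\,Q_{X,y}\phi.
\]
By Proposition~\ref{prop:key} and $\E M^2\le C$, the mean of the first term is at most $C(1+\rho_+)^{1/2}(Q_\beta\phi^2)^{1/2}$ in absolute value. In the second term, $|\partial_V\chi_0|\le\|V\|_\Fr\mathbf1\{\|X\|>R\sqrt d\}$ has $L^2$ norm $o(1)$. Cauchy--Schwarz now proves \eqref{eq:fisher}.

\paragraph{From Fisher Information to Relative Entropy.}
Normalize $Q_\beta$ to a probability measure, which changes only the constant in \eqref{eq:fisher}. Let $\bar Q$ be the average of $Q_\beta$ over uniform $\beta\in\mathbb S$.

Temporarily add $\N(0,\tau^2I_m)$ noise to the labels. The resulting law $Q_\beta^\tau$ has a density $q_\beta$ with respect to the product of the law of $\tX$ and Lebesgue measure. This density is $C^1$ in $\beta$, with integrable gradient. The Gaussian smoothing of any bounded measurable $\phi$ is a test function, so by Jensen's inequality \eqref{eq:fisher} holds for $Q_\beta^\tau$ and all such $\phi$. By duality,
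\[
\int\frac{(\partial_{\beta'}q_\beta)^2}{q_\beta}\le C(1+\rho_+).
\]
Sum this over the $d-2$ tangent directions. Apply (F1) to $\beta\mapsto q_\beta$ at each observation, and integrate. The factors $d-2$ cancel, so the average of $\mathrm{KL}(Q_\beta^\tau\|\bar Q^\tau)$ over uniform $\beta$ is at most $C(1+\rho_+)$. By equivariance, this divergence is the same for all $\beta$. Relative entropy is weakly lower semicontinuous, so letting $\tau\to0$ gives
\begin{equation}\label{eq:kl}
\mathrm{KL}(Q_\beta\|\bar Q)\le C(1+\rho_+)\qquad\text{for every }\beta\in\mathbb S.
\end{equation}

\paragraph{Putting Everything Together.}
Let $\beta\sim\pi$, and let $\check\beta\in\operatorname{supp}\pi$ be a fresh draw from the posterior given $(\tX,\tilde y)$. The posterior mean of $f_\star$ is the optimal predictor, and the Hermite expansion of $\sigma_h$ starts at degree two or higher. Hence
\[
\cL_s\ge\nu-\E\big[\sigma_h(\beta^\top x)\sigma_h(\check\beta^\top x)\big]\ge\nu-\nu\,\E(\beta^\top\check\beta)^2\ge\nu\big(1-\zeta^2-\mathbb P(\mathcal F)\big),
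\]
where $\mathcal F=\{|\beta^\top\check\beta|>\zeta\}$.

Keep the rule that generates $\check\beta$ from the observation fixed. If the observation is drawn from $Q_\beta$, then $\mathcal F$ has some probability $p_1=\mathbb P(\mathcal F)+o(1)$. If it is drawn from $\bar Q$ independently of $\beta$, then $\mathcal F$ has probability at most $e^{-\mathsf H}$. The data processing inequality for the indicator of $\mathcal F$, together with \eqref{eq:kl}, gives $p_1\mathsf H\le\log2+C(1+\rho_+)$. This proves the theorem.\qed

\section{Proof of Theorem~\ref{thm:upper}}
Let $L=\log(2K)$ and $\ep=\eta/\sqrt p$. We may take $C_\delta\ge2$. Then $\max\{1,L\}\le\rho$, so $L=o(d)$ and $m\ge d\log^2d$. The $\OP$ and $\oP$ bounds below are uniform in $\eta$, $m$ and the library. We work on the event $(X,y)\in\cD$, and $\E_w$ denotes expectation given $(X,y)$.

\paragraph{Decomposition of the Teacher.}
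Write $\sigma(z)=c_1z+\sigma_0(z)$ with $\sigma_0$ even, and let $b=X^\top y/n$. Then $g=c_1b+g_0$ with $g_0$ odd. Thus
\[
\hw_j=\eta a_jc_1b+\bw_j,\qquad\bw_j=w_j+\eta a_jg_0(w_j).
\]
Given $(X,y)$, the $\bw_j$ are independent and centered, and by \eqref{eq:g} they are $Cd^{-1/2}$-sub-Gaussian. The standard net argument gives $\|\bar W\|=\OP(1)$. The teacher is $\hat f_t(x)=\ell^\top x+f_0(x)$, where
\begin{equation}\label{eq:ell}
\ell=c_1^2\eta b+c_1\bar W^\top a,\qquad f_0(x)=\sum_ja_j\sigma_0(\hw_j^\top x).
\end{equation}

\paragraph{Norms of the Neurons.}
Since the labels are centered, integration by parts gives
\[
\E_w[w^\top g]=\frac1n\sum_iy_i\frac{\|x_i\|^2}d\,c_2\Big(\frac{\|x_i\|^2}d\Big)=\frac{c_2}n\sum_iy_i+\OP(d^{-1/2})=\OP(d^{-1/2}).
\]
So for both signs of $a_j$, we have $\E_w\|\hw_j\|^2=\gamma^2+\OP(d^{-1/2})$, where $\gamma^2=1+\ep^2\E_w\|g\|^2=1+o(1)$. The conditional variance of $\|\hw_j\|$ is at most $C/d$. Therefore
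\begin{equation}\label{eq:norm}
\max_j\E_w\big(\|\hw_j\|-\gamma\big)^2=\OP(1/d).
\end{equation}

\paragraph{Size of the Nonlinear Part.}
We claim that $\|f_0\|_{L^4}=\OP(1)$. Write $b=\|b\|e$ with $e$ a unit vector. Let $\theta_j=e^\top\hw_j$, and let $\gamma_j$ be the norm of the component of $\hw_j$ orthogonal to $e$. Set $\theta=\ep c_1\|b\|=o(1)$ and $\gamma_\perp=(\gamma^2-\theta^2)^{1/2}$. By sub-Gaussianity and \eqref{eq:norm},
\[
\sum_j|a_j|\big(|\theta_j-\operatorname{sign}(a_j)\theta|+|\gamma_j-\gamma_\perp|\big)=\OP(1).
\]
The mean of $f_0(x)$ given $e^\top x=t$ is $\sum_ja_j\E\sigma_0(t\theta_j+\gamma_jz)$. This sum vanishes if each $(\theta_j,\gamma_j)$ is replaced by $(\operatorname{sign}(a_j)\theta,\gamma_\perp)$, because $\sigma_0$ is even and $\sum_ja_j=0$. Since $\sigma_0$ is Lipschitz, the conditional mean is $\OP(1)(1+|t|)$. In the directions orthogonal to $e$, the function $f_0$ is $C\|\bar W\|$-Lipschitz. Gaussian concentration proves the claim.

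\paragraph{Analysis of Steps 1 and 2.}
Since $f_0$ is even, $\E_x[xf_0(x)]=0$. Also $\E_x[\|x\|^2f_0(x)^2]=\OP(d)$. The empirical covariance in Step 1 is $I+\oP(1)$, so
\[
\|\hat\ell-\ell\|=\OP\big(\sqrt{d/m}\big)=\oP(1).
\]
Both $b^\top\beta_h$ and $a^\top\bar W\beta_h$ are $\OP(d^{-1/2})$. By \eqref{eq:ell}, $\hat\ell^\top\beta_h=\oP(1)$, so $\beta_h$ is retained with probability $1-o(1)$. Equation \eqref{eq:ell} also shows that $\eta|b^\top u|=\OP(1)$ uniformly over retained $u$. Equivalently,
\begin{equation}\label{eq:ret}
\max_{u\text{ retained}}\ep|b^\top u|=\OP(d^{-1/2}).
\end{equation}

\paragraph{The Signal.}
Let $\mu_j=c_2(\|\hw_j\|^2)$ and $\mu=c_2(\gamma^2)=c_2+o(1)$. The $\mu_j$ are bounded, and $|\mu_j-\mu|\le C|\|\hw_j\|-\gamma|$. Linear functions are orthogonal to $(u^\top x)^2-1$. So, given the teacher and $\hat\ell$, each summand in Step 3 has mean
\begin{align*}
A_u&=\sum_ja_j\mu_j(u^\top\hw_j)^2\\
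&=\sum_ja_j\mu_j(u^\top\bw_j)^2+\frac{2c_1\ep\,b^\top u}{\sqrt p}\sum_j\mu_j\,u^\top\bw_j+(c_1\ep\,b^\top u)^2\sum_ja_j\mu_j.
\end{align*}
We bound the three terms uniformly over retained candidates. All union bounds are taken over the whole library, which is fixed.
\begin{itemize}
\item \textbf{Third term.} By \eqref{eq:norm}, $\sum_ja_j\mu_j=\sum_ja_j(\mu_j-\mu)=\OP(1)$. By \eqref{eq:ret}, this term is $\OP(1/d)$.
\item \textbf{Second term.} By \eqref{eq:norm}, $\E_w[\mu_ju^\top\bw_j]=\E_w[(\mu_j-\mu)u^\top\bw_j]=\OP(1/d)$. Sub-Gaussian concentration gives $p^{-1/2}\sum_j\mu_ju^\top\bw_j=\OP(\sqrt{L/d})$. By \eqref{eq:ret}, this term is $\OP(\sqrt L/d)$.
\item \textbf{First term.} The summands have sub-exponential norm at most $C/(d\sqrt p)$. By Bernstein's inequality and $L\le p$, the sum is within $\OP(\sqrt L/d)$ of its conditional mean. Replacing $\mu_j$ by $\mu$ in that mean costs $\OP(1/d)$ by \eqref{eq:norm}. What remains is
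\[
\mu\sum_ja_j\E_w(u^\top\bw_j)^2=2\mu\eta\,\E_w\big[(u^\top w)(u^\top g_0)\big]=\frac{2\mu\eta}{dn}\sum_iy_i\,c_2\Big(\frac{\|x_i\|^2}d\Big)(u^\top x_i)^2.
\]
Here $\max_i|c_2(\|x_i\|^2/d)-c_2|=\oP(1)$. Since $u\perp\beta_e$, we have $\E[y_i(u^\top x_i)^2]=sh_2(u^\top\beta_h)^2$. By Bernstein's inequality and $L=o(n)$, the empirical averages are uniformly within $\oP(1)$ of these values.
\end{itemize}

\paragraph{Putting Everything Together.}
Given the teacher and $\hat\ell$, the summands in Step 3 have variance at most $C(\|f_0\|_{L^4}^2+\|\hat\ell-\ell\|^2)=\OP(1)$. By Chebyshev's inequality, each block average is within two standard deviations of $A_u$ with probability at least $3/4$. Apply Hoeffding's inequality to the number of blocks that fail, and take a union bound over the library. With probability at least $1-\delta/4$,
\[
\max_u|Z_u-A_u|\le\OP(1)\sqrt{\log(4K/\delta)/m}.
\]
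On this event, uniformly over retained $u$,
\[
\frac{d\,Z_u}{2c_2^2h_2\eta}=s(u^\top\beta_h)^2+\oP(1)+\OP(1)\sqrt{\frac{\log(4K/\delta)}\rho}.
\]
Choose $C_\delta$ and then $d$ large enough. With probability at least $1-\delta$, the vector $\beta_h$ is retained and all the error terms above sum to less than $1/4$ in absolute value. The left-hand side then has the sign of $s$ and absolute value above $3/4$ at $u=\beta_h$. At every other retained candidate, its absolute value is below $1/2$. Hence $(\hat s,\hat\beta)=(s,\beta_h)$.\qed

\end{document}
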